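# Maximum Potential-Based Flows beyond Two Terminals: A Planar Algorithm and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a passive potential network of order $r$, the potential drop along an arc is proportional to the signed $r$-th power of its flow. With one source and one sink, a maximum flow under potential and flow bounds is known to be efficiently computable. For every fixed rational $r>0$, we extend this result to a class that contains all two-terminal networks and all planar networks with three terminals on a common face. The algorithm meets the bounds and the optimal value up to an additive error $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$. For every fixed rational $r\ne1$, we show that the same problem is weakly NP-hard on planar networks with three terminals in arbitrary position, and on planar networks with four terminals on a common face. In both cases, it is NP-hard even to approximate the optimal value within a factor exponential in the number of nodes.

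*Key words and phrases.* Potential-based flows, Maximum flow problem, Planar graphs, Spanning forests, NP-hardness.

## 1. Introduction

Stationary flows of gas, water, and direct current are commonly modeled as *potential-based flows*: each node has a potential, and the drop along an arc dictates the flow on it. In a passive network, the operator can act only at the *terminals*, i.e., the sources and sinks. If the arc law is nonlinear, maximizing the throughput under potential and flow bounds is a nonconvex problem.

Groß, Pfetsch, Schewe, Schmidt, and Skutella [8, Theorems 3.6 and 3.7] solved this problem for homogeneous networks with two terminals, by showing that such a network behaves like a single arc. They asked whether the total flow can also be optimized efficiently for several sources and sinks. Their method does not carry over, because nonlinear three-terminal networks have no equivalents of bounded size [3, 10].

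We show that efficient optimization nevertheless extends beyond two terminals, and we determine how far it extends on planar graphs. For order $r=1$, the problem is a linear program. For every other fixed rational order, the situation is as follows, where "polynomial" refers to the input size and the number of requested digits.

| Terminals | Planar, terminals on one face | Planar | Arbitrary |
|---|---|---|---|
| 2 | polynomial [8] | polynomial [8] | polynomial [8] |
| 3 | **polynomial** | **NP-hard** | **NP-hard** |
| 4 | **NP-hard** | **NP-hard** | **NP-hard** |

The bold entries are proved here, with hardness in the weak sense. In particular, the question of [8] has a negative answer unless P = NP, already for one source and two sinks.

Section 2 contains the model, the two main theorems, and related work. Up to shifting and scaling, the flows of a three-terminal network form a curve. In Section 3, we prove that this curve has a short piecewise polynomial approximation if the terminals share a face. Section 4 turns this into an algorithm. In Section 5, we prove the hardness results by letting a planar network iterate a quadratic map.

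## 2. Basic Model

### 2.1. Passive Networks

We fix a rational order $r>0$. All implicit constants and polynomials may depend on $r$. Let
$$\psi(z)=\operatorname{sgn}(z)|z|^r,\qquad \varphi(z)=\psi^{-1}(z)=\operatorname{sgn}(z)|z|^{1/r}.$$
Both functions are increasing and multiplicative. They are Hölder continuous on $[-B,B]$, with a fixed exponent and a constant polynomial in $B$.

A *network* is a connected loopless directed graph $G=(V,A)$ with $n$ nodes and $m$ arcs, resistances $\beta_a>0$, and a set $T\subseteq V$ of at least two terminals. The other nodes are *inner nodes*. Connectivity and planarity refer to the underlying undirected multigraph. For $\pi\in\mathbb R^V$ and $a=(u,v)$, put
$$\Delta_a\pi=\pi_u-\pi_v,\qquad x_a(\pi)=\varphi(\Delta_a\pi/\beta_a),$$
and let $b_v(\pi)$ be the net outflow of $x(\pi)$ at $v$. We call $\pi$ a *state* if $b_v(\pi)=0$ for all inner nodes $v$.

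Any choice of terminal potentials extends to a unique state, namely the minimizer of the energy
$$\sum_{a\in A}\beta_a^{-1/r}\,|\Delta_a\pi|^{1+1/r},\tag{1}$$
which is strictly convex and coercive in the inner potentials. If $\pi$ is a state, then so is $\lambda\pi+c\mathbb 1$ for all real $\lambda$ and $c$. We use the maximum principle in the following form.

**Lemma 2.1.** *Let $\pi$ be a state.*

1. *For every $\ell\in\mathbb R$, each component of the subgraph induced by $\{v:\pi_v>\ell\}$, or by $\{v:\pi_v<\ell\}$, contains a terminal.*
2. *If $\pi'$ is a state, then $\|\pi'-\pi\|_\infty=\max_{t\in T}|\pi'_t-\pi_t|$.*
3. *If $\pi'\in\mathbb R^V$ agrees with $\pi$ on $T$, then $|x_a(\pi')-x_a(\pi)|\le\sum_{v\notin T}|b_v(\pi')|$ for all $a\in A$.*

*Proof.* Let $\pi'\in\mathbb R^V$ and $d=\pi'-\pi$, and let $W$ be a component of $\{v:d_v>\ell\}$ without terminals. Some arc joins $W$ to its complement. Each such arc carries strictly more flow out of $W$ under $\pi'$ than under $\pi$, and these excesses add up to $\sum_{v\in W}b_v(\pi')$. Hence $W$ cannot exist if $\pi'$ is a state. This gives Part 2, and comparison with the zero state gives Part 1.

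For Part 3, we may assume that the ends $u,v$ of $a$ satisfy $d_u>d_v$. After negating both vectors and exchanging $u$ and $v$ if necessary, $d_u>0$. Now take $\ell=\max\{0,d_v\}$ and let $W$ be the component of $u$. □

### 2.2. The Algorithmic Problem

Suppose that $T$ is partitioned into sources and sinks, and that finite lower and upper bounds are given for all potentials and arc flows. A state is *feasible* if it obeys these bounds, has $b_t\ge0$ at sources, and has $b_t\le0$ at sinks. It is *$\varepsilon$-feasible* if none of these inequalities is violated by more than $\varepsilon$. Its *value* $\operatorname{val}(\pi)$ is the sum of $b_t(\pi)$ over all sources.

States are irrational in general, even for two terminals. We therefore use the following formulation in the Turing model, with all numbers, including $\varepsilon$, encoded in binary.

> $T$-MaxFlow
> **Input:** A network with sources, sinks, rational resistances and bounds, and a rational $\varepsilon\in(0,1)$.
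> **Problem:** Either report correctly that no feasible state exists, or find rational terminal potentials whose state is $\varepsilon$-feasible and has value at least $\operatorname{val}(\pi)-\varepsilon$ for every feasible state $\pi$.

### 2.3. Main Results

**Definition 2.2.** A network is *circular* if it has a plane drawing with all terminals on one face. A network with at most three terminals is *flat* if its graph can be built in two steps. First, take one or more circular networks with terminal set $T$ and glue them along $T$. Then replace any arcs $(u,v)$ by arbitrary two-terminal networks attached at $u$ and $v$.

Every two-terminal network is flat, since it arises from one arc. The graphs $K_{3,N}$ with the three terminals on one side are flat as well. These are the graphs used in [3] to rule out equivalents of bounded size.

**Theorem 2.3.** *For every fixed rational $r>0$, $T$-MaxFlow on flat networks can be solved in time polynomial in the encoding length of the network and in $\log(1/\varepsilon)$.*

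**Theorem 2.4.** *For every fixed rational $r>0$ with $r\neq1$, $T$-MaxFlow is NP-hard*

1. *on planar networks with one source and two sinks, and*
2. *on circular networks with one source and three sinks.*

*In both cases, for every constant $c$, it is also NP-hard to approximate the maximum value of a feasible state within a factor of $2^{n^c}$. These statements hold even if all bounds are symmetric about zero.*

The reduction uses numbers of exponential magnitude, so it establishes weak NP-hardness.

### 2.4. Related Work

Klimm, Pfetsch, Raber, and Skutella [10] showed that three-terminal gas networks cannot be reduced to bounded size, and Chen [3] extended this to all $r\neq1$. Thürauf [14] proved that maximizing a potential difference over the load scenarios of a booking is NP-hard for nonlinear flows. In that problem, the number of terminals is part of the input. Klimm and Warode [11] compute one-parameter families of flows for piecewise linear laws. See [13] for a survey. We are not aware of an earlier algorithm of the kind in Theorem 2.3 for three terminals, or of an earlier hardness result for passive networks with a constant number of terminals.

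Several ingredients of our proofs have precedents. Lemma 3.1 is a case of the all-minors matrix-tree theorem [2], combined with a planar sign argument of the type used by Fomin [6]. Lemma 3.2 is a relative of the embedding theorems of Tutte [15] and Floater [5], and a discrete counterpart of a univalence theorem of Alessandrini and Sigalotti [1]. In Section 5, we encode Partition by two slightly different copies of an oscillating construction. This idea appears in work of Disser and Skutella [4] on classical flow algorithms. For NP-hardness of real root finding for univariate straight-line programs, see [12].

## 3. Three Terminals on a Face

Let $T=\{t_0,t_1,t_2\}$. For $\tau\in[0,1]$, let $h(\tau)$ be the state with terminal potentials $(0,\tau,1)$. By Lemma 2.1, each $h_v$ is 1-Lipschitz with values in $[0,1]$. In this section, the resistances may be arbitrary positive reals.

In Lemmas 3.1–3.4, the network is circular. We add three *frame edges* $t_0t_1$, $t_1t_2$, $t_0t_2$, which carry no flow, such that they bound the outer face. The resulting plane graph $G^\triangle$ has an edge set $E$ of size $M=m+3$. A *facial triple* is an ordered triple of distinct nodes on a common face of $G^\triangle$. For a triple $U$ and $f,f'\in\mathbb R^V$, let $[f,f']_U$ be the determinant with rows $(1,f_u,f'_u)$, $u\in U$.

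We begin with linear equations. Let $g$ assign a weight $g_{v,a}>0$ to each pair of an inner node $v$ and an incident arc $a$. Call $f$ *$g$-harmonic* if $\sum_a g_{v,a}(f_v-f_{w})=0$ at each inner node $v$, where $w$ denotes the other end of $a$.

**Lemma 3.1.** *There is a nonzero polynomial $Z$, and for each facial triple $U$ a polynomial $P_U$ and a sign $\sigma_U$, such that*
$$[f,f']_U=\sigma_U\,\frac{P_U(g)}{Z(g)}\,[f,f']_T$$
*for all positive $g$ and all $g$-harmonic $f,f'$. Both polynomials have nonnegative coefficients and degree at most $n$.*

*Proof.* Let $L_U$ be the $n\times n$ matrix whose first rows are the harmonicity equations and whose last three rows are the unit vectors $\mathbf e_u$, $u\in U$. Order the columns with the inner nodes first. Let $Z(g)$ be the determinant of the block indexed by the inner nodes.

Multiply $L_U$ by the matrix with columns $\mathbf e_v$ ($v\notin T$), $\mathbb 1$, $f$, $f'$. This matrix and the product are both block triangular, so
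$$\det L_U\cdot[f,f']_T=Z(g)\,[f,f']_U .$$

Next, expand $\det L_U$ and $Z$ multilinearly in the rows of the inner nodes. Each term selects one arc at every inner node and has rows $\mathbf e_v-\mathbf e_w$. If the selection contains a cycle, these rows are dependent. Otherwise, it is a spanning forest rooted at $T$ and contributes the product of its weights to $Z$. Such forests exist, so $Z\neq0$.

In the corresponding term of $\det L_U$, row operations replace each $\mathbf e_u$ by the unit vector of the root of $u$. The term thus vanishes unless the three roots are distinct. In that case, it is the product of the weights times the sign of the induced bijection $U\to T$.

It remains to show that this sign does not depend on the forest. This is clear if $U$ consists of the terminals. Otherwise, $U$ lies on an inner face. Place a new node in this face and join it to $U$, and place a second one in the outer face and join it to $T$. The forest yields three internally disjoint paths between the two new nodes. In the plane, the cyclic orders of such paths at their two ends are opposite. The bijection is therefore determined up to a cyclic shift, and cyclic shifts of three elements are even. □

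Homogeneity allows us to apply this linear statement to two different nonlinear states at once.

**Lemma 3.2.** *For a facial triple $U=(v,u,w)$, the function $\rho_U=(h_v-h_u)/(h_v-h_w)$ is injective or constant on the set of all $\tau$ at which it is defined.*

*Proof.* Let $\tau\neq\tau'$. We claim that $h(\tau)$ and $h(\tau')$ are $g$-harmonic for a common positive $g$. Suppose that suitable weights do not exist at an inner node $i$. By Stiemke's theorem of the alternative, there are reals $\lambda,\lambda'$ with
$$\lambda\,\big(h_i(\tau)-h_j(\tau)\big)\ \ge\ \lambda'\big(h_i(\tau')-h_j(\tau')\big)$$
for all neighbors $j$ of $i$, strictly for at least one. Then $b_i(\lambda h(\tau))>b_i(\lambda'h(\tau'))$. This is impossible, since both vectors are states.

We have $[h(\tau),h(\tau')]_T=\tau-\tau'\neq0$. By Lemma 3.1, $[h(\tau),h(\tau')]_U$ vanishes if and only if $P_U$ is the zero polynomial, a condition independent of $\tau$ and $\tau'$. Where both ratios are defined, this determinant vanishes exactly if $\rho_U(\tau)=\rho_U(\tau')$. □

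Consequently, the potential drops cannot oscillate much on a logarithmic scale.

**Lemma 3.3.** *Let $\delta\in(0,1)$ and $\ell_e(\tau)=\ln\max\{|\Delta_eh(\tau)|,\delta\}$. There is an atomless measure $\nu$ on $[0,1]$ of mass at most $4n^3\ln(2n/\delta)$ such that*
$$|\ell_e(\tau')-\ell_e(\tau)|\le\nu([\tau,\tau'])\qquad\text{for all } e\in E,\ \tau\le\tau'.$$

*Proof.* For a facial triple $U$, let $O_U$ be the relatively open set on which the numerator and the denominator of $\rho_U$ both exceed $\delta/(2n)$ in absolute value. By Lemma 3.2, $\ln|\rho_U|$ is continuous and monotone on each component of $O_U$. Let $\nu_U$ be its variation measure on $O_U$. On this set, $\delta/(2n)<|\rho_U|<2n/\delta$, and $\rho_U$ takes no value twice unless it is constant. So $\nu_U$ has mass at most $4\ln(2n/\delta)$. Put $\nu=\sum_U\nu_U$.

By compactness, it suffices to prove the inequality in a neighborhood of each point $\tau_0$. If $|\Delta_eh(\tau_0)|<\delta$, then $\ell_e$ is locally constant. Otherwise, there is an open interval of length at least $\delta/n$ between the potentials of the ends of $e$ that contains no potential $h_v(\tau_0)$. Call the nodes above this interval *high* and the others *low*. Then $t_0$ is low and $t_2$ is high.

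By Lemma 2.1(1) and the presence of the frame edges, the high nodes induce a connected subgraph of $G^\triangle$, and so do the low nodes. The edges between the two sets thus form a minimal cut, i.e., a cycle of the dual graph. It contains $e$ and the frame edge $t_0t_2$.

Follow this cycle from $e$ to $t_0t_2$, writing each edge as a pair (high end, low end). Consecutive pairs $(u,v)$ and $(u',v')$ lie on a common face. Insert $(u,v')$ between them, and then shortcut all repetitions. In the resulting sequence, consecutive pairs share one node and form a facial triple $U$ with $\tau_0\in O_U$. These triples are distinct.

Since $h_{t_2}-h_{t_0}=1$, telescoping expresses $\ln|\Delta_eh|$ near $\tau_0$ as the sum of the corresponding functions $\ln|\rho_U|$. Its increments there are bounded by $\nu$, and truncation at $\ln\delta$ does not increase them. □

Small variation alone does not imply a good polynomial approximation. Here it does, because Lemma 3.1 provides a differential equation whose terms are free of cancellation. Put
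$$\gamma=\frac1{8n(1+1/r)},\qquad\eta=\frac{\gamma}{32M}.$$

**Lemma 3.4.** *Let $I=[\tau_0,\tau_1]$ be an interval on which no $\Delta_eh$, $e\in E$, vanishes. Suppose that $y_e=\ln|\Delta_eh|$ satisfies $|y_e(\tau)-y_e(\tau_0)|\le\eta$ for all $e\in E$ and $\tau\in I$. Then, for every integer $D\ge1$, each of the functions $\Delta_ah$ and $\varphi(\Delta_ah)$ is within $\frac23\cdot4^{-D}$ of a polynomial of degree at most $D$ on $I$.*

*Proof.* Define
$$g_{v,a}(y)=\beta_a^{-1/r}\exp\big((1/r-1)\,y_a\big).$$
Flow conservation says that $h(\tau)$ is $g(y(\tau))$-harmonic. Since $Z(g)>0$, the implicit function theorem shows that $h$ is smooth on $I$. Differentiating the conservation equations shows that the derivative $\dot h$ is harmonic for the same weights. Moreover, $[h,\dot h]_T=-1$.

Let $e=vu$ and $e'=vw$ be consecutive edges around a node $v$ of $G^\triangle$. If $u=w$, then $y_e=y_{e'}$. Otherwise, $U=(v,u,w)$ is facial, and Lemma 3.1 gives
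$$\dot y_e-\dot y_{e'}=\frac{-[h,\dot h]_U}{(h_u-h_v)(h_w-h_v)}=\pm Q(y),\qquad Q(y)=\frac{P_U(g(y))}{Z(g(y))}\exp(-y_e-y_{e'}),\tag{2}$$
with a sign that is constant on $I$.

Let $y^0=y(\tau_0)$, and consider complex $y$ with $\|y-y^0\|_\infty\le\gamma$. Passing from $y^0$ to $y$ multiplies each monomial of $P_U$ and $Z$ by $\exp(z)$ for some $|z|\le1/8$. This factor is within $1/7$ of $1$. All monomials are positive at $y^0$, so $P_U$ and $Z$ also change by factors within $1/7$ of $1$. As $2\gamma\le1/12$, the function $Q$ is holomorphic on this polydisc and satisfies
$$\tfrac12Q(y^0)\le|Q(y)|\le2Q(y^0).$$
Integrating (2) over $I$ yields $\frac12Q(y^0)|I|\le2\eta$. Hence $|Q|\le8\eta/|I|$ on the whole polydisc.

The coordinate $y_{t_0t_2}$ is identically zero. Every edge can be reached from $t_0t_2$ in at most $M$ steps between consecutive edges around a node. Summing (2) along these steps gives a system $\dot y=\Phi(y)$, where $\Phi$ is holomorphic on the polydisc and
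$$\|\Phi\|_\infty\le\frac{8M\eta}{|I|}=\frac{\gamma}{4|I|}.$$
By the Picard–Lindelöf theorem for holomorphic systems, the solution $y$ extends holomorphically to the disc $|\tau-\tau_0|<4|I|$ and stays in the polydisc.

The functions $\Delta_ah=\pm\exp(y_a)$ and $\varphi(\Delta_ah)=\pm\exp(y_a/r)$ extend with it. They have modulus at most $2$, because $y^0_a\le0$. By Cauchy's estimates, their Taylor polynomials of degree $D$ have error at most $2\sum_{j>D}4^{-j}=\frac23\cdot4^{-D}$ on $I$. □

The next theorem takes over the role of the single-arc reduction in [8].

**Theorem 3.5.** *Let $G$ be a flat network with three terminals, and let $D\ge1$ be an integer. Then $[0,1]$ can be divided into at most $D\cdot\operatorname{poly}(m)$ intervals, on each of which every function $\Delta_ah$ and $\varphi(\Delta_ah)$ is within $4^{-D}$ of a polynomial of degree at most $D$. The bound does not depend on the resistances.*

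*Proof.* First let $G$ be circular. Choose $\delta_0\le4^{-D}/3$, with $\ln(1/\delta_0)=O(D)$, such that $\varphi$ varies by at most $4^{-D}/3$ on subintervals of $[-1,1]$ of length $\delta_0$. Let $\delta_j=\delta_0\,(\eta/(64n))^j$. Apply Lemma 3.3 with $\delta=\delta_{M+1}$, and divide $[0,1]$ into intervals of $\nu$-mass at most $\eta/2$. This requires $O(n^4m(D+m\log m))$ intervals.

Fix such an interval $I$ with left end $\tau_0$. For some $j\in\{0,\dots,M\}$, none of the $M$ numbers $|\Delta_eh(\tau_0)|$ lies in $(\delta_{j+1},\delta_j]$. Call the edges below this range *small* and the others *large*. Throughout $I$, small edges have $|\Delta_eh|\le2\delta_{j+1}$. Large edges have $|\Delta_eh|\ge\delta_j/2$, and $\ln|\Delta_eh|$ varies by at most $\eta/2$.

If a frame edge is small, then $|I|\le2\delta_{j+1}$. Each $\Delta_ah$ then varies by at most $\delta_0$, and constant polynomials suffice.

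Otherwise, contract all small arcs and delete the loops. Nodes that are merged differ in potential by at most $2n\delta_{j+1}<\delta_j/2$. So no large edge becomes a loop, and the terminals stay distinct. The contracted network is circular. Let $\tilde h(\tau)$ be its state, viewed as a vector on $V$. We claim that
$$\|\tilde h-h\|_\infty\le2n\delta_{j+1}\quad\text{on } I.$$

Suppose that $d=\tilde h(\tau)-h(\tau)$ has a larger positive entry; the negative case is symmetric. Since $d$ vanishes on $T$, its nonnegative values contain a gap longer than $2\delta_{j+1}$. The set $W$ of nodes above the gap contains no terminal. No small arc leaves $W$, so $W$ is a union of contracted classes. The net flow out of $W$ is therefore zero in both networks. But every arc of this cut carries strictly more flow out of $W$ under $\tilde h$ than under $h$, a contradiction.

It follows that $|\Delta_e\tilde h-\Delta_eh|\le4n\delta_{j+1}=\eta\delta_j/16$. On large edges, this changes $\ln|\Delta_eh|$ by at most $\eta/4$. The value of $\eta$ for the contracted network is no smaller than that for $G$, so Lemma 3.4 applies to $\tilde h$ on $I$. On small arcs, $\Delta_a\tilde h=0$. Finally, $|\Delta_a\tilde h-\Delta_ah|\le\delta_0$, so returning from $\tilde h$ to $h$ adds an error of at most $4^{-D}/3$.

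Now let $G$ be flat. A two-terminal part attached at $u$ and $v$ has potentials $h_v\mathbb 1+(h_u-h_v)\pi^1$, where $\pi^1$ is its state for terminal potentials $(1,0)$. It thus acts as a single arc, as in [8, Theorem 3.6]. Each drop inside it is a fixed multiple of $h_u-h_v$, with a factor in $[-1,1]$. The glued circular networks do not interact once the terminal potentials are given. The common refinement of their subdivisions proves the theorem. □

## 4. The Algorithm

We need two standard tools.

First, for a fixed number of real variables, one can decide whether a Boolean combination of rational polynomial inequalities has a solution, in time polynomial in its dense encoding length [7]. For $r=r_1/r_2$, the relation $z'=\psi(z)$ is of this form, since it reads $\operatorname{sgn}(z')|z'|^{r_2}=\operatorname{sgn}(z)|z|^{r_1}$.

Second, for rational $\tau$, the vector $h(\tau)$ can be computed to $L$ bits in time polynomial in the input size and $L$. Indeed, the ellipsoid method minimizes the convex function (1) over the unit cube to any additive error, in time polynomial in the input size and the number of bits [9]. Near-minimizers are close to $h(\tau)$, because for $p=1+1/r$ there is a constant $c_r>0$ with
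$$\tfrac12\big(|z|^p+|z'|^p\big)-\big|\tfrac12(z+z')\big|^p\ \ge\ c_r|z-z'|^{\max\{p,2\}}\qquad\text{for } z,z'\in[-1,1].$$

**Lemma 4.1.** *Given a flat three-terminal network with rational resistances and a rational $\xi\in(0,1)$, one can compute in time polynomial in the input size and $\log(1/\xi)$ a subdivision of $[0,1]$ and, on each interval, rational polynomials $p_v$ and $q_a$ with $|p_v-h_v|\le\xi$ and $|q_a-x_a(h)|\le\xi$.*

*Proof.* Call polynomials $(p,q)$ a *certificate* on an interval $I$ if, for all $\tau\in I$,

- $p$ equals $(0,\tau,1)$ on $T$,
- $|q_a-x_a(p)|\le\zeta$ for all arcs $a$, and
- the net outflow of $q$ at each inner node is at most $\zeta$ in absolute value.

For a certificate, Lemma 2.1(3) gives $|x_a(p)-x_a(h)|\le n(m+1)\zeta$. Applying $\psi$ and summing drops along paths from $t_0$ bounds $|p_v-h_v|$ as well. We can thus fix $\zeta$ with polynomially many bits such that every certificate has accuracy $\xi$. The conditions can be tested one at a time with the first tool, using at most two variables.

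The algorithm starts with $I=[0,1]$. It computes $h$ and $x(h)$ with error $4^{-D}$ at $D+1$ equidistant points of $I$, using exact values on $T$, and interpolates. If the result is a certificate, it accepts $I$. Otherwise, it recurses on the two halves of $I$.

Call $I$ *good* if the approximations of Theorem 3.5 exist on $I$. Then $h_v$ and $x_a(h)$ are within $B\,4^{-D}$ of polynomials of degree at most $D$, where $B=\max\{n,\max_a\beta_a^{-1/r}\}$. The Lebesgue constant of equidistant interpolation is at most $2^D$, since the $j$-th Lagrange polynomial is bounded by $\binom Dj$ on $I$. The computed polynomials therefore have error at most $3B\,2^{-D}$. We fix a polynomially bounded $D$ for which this error makes them a certificate. Then every good interval is accepted.

An interval is good if its interior contains no division point from Theorem 3.5. So only polynomially many intervals are rejected on each level of the recursion. Since $h$ is 1-Lipschitz, all intervals are good at some depth $O(D)$. The running time is thus polynomial. □

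Note that the algorithm needs neither a drawing nor a decomposition of $G$.

*Proof of Theorem 2.3.* Let $|T|=3$. For one of the six labelings of the terminals, a given state has the form $c\mathbb 1+\lambda h(\tau)$ with $\lambda\ge0$ and $\tau\in[0,1]$. Its flow is $\lambda'x(h(\tau))$, where $\psi(\lambda')=\lambda$. For feasible states, the potential bounds confine $(c,\lambda,\lambda')$ to a box of polynomial encoding length.

Apply Lemma 4.1 to each labeling. Choose $\xi$ such that, on this box, replacing $(h,x(h))$ by $(p,q)$ changes all potentials, flows, balances, and the value by at most $\varepsilon/8$.

For each labeling and each interval, consider the points $(\tau,c,\lambda,\lambda')$ in the box that satisfy $\psi(\lambda')=\lambda$ and violate the approximated constraints by at most $\varepsilon/8$. This gives polynomially many semialgebraic sets in four variables. Every feasible state is represented in one of them, and each of their points represents an $\varepsilon/4$-feasible state. If all sets are empty, we report infeasibility.

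Otherwise, binary search with the first tool finds an attainable threshold for the approximated value within $\varepsilon/4$ of its maximum. Bisection on the coordinates then locates a point reaching this threshold to any polynomial number of bits. We round $(\tau,c,\lambda)$ so finely that all potentials, flows, balances, and the value change by at most $\varepsilon/4$. The terminal potentials $(c,c+\lambda\tau,c+\lambda)$ solve the problem.

If $|T|=2$, then $h$ is the single state with terminal potentials $(0,1)$, and the same argument applies with constant polynomials. □

## 5. Hard Cases

In this section, $r\ne1$. We construct a circular network with four terminals. Identifying two of them will give the three-terminal case.

### 5.1. Circuits

A *circuit* is built from the terminals by adding *gates* one at a time. A gate is a new node joined to two or three earlier nodes $u_i$, its *parents*, by arcs with rational resistances $\gamma_i>0$. Given terminal potentials, the *ideal potential* $z$ of a gate is defined recursively by
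$$\sum_i\varphi\big((z-\pi_{u_i})/\gamma_i\big)=0,\tag{3}$$
where the $\pi_{u_i}$ are the ideal potentials of its parents. Thus later gates are ignored.

The solution of (3) is monotone in the parent potentials and commutes with shifting and scaling them. Hence it is 1-Lipschitz in the maximum norm. With two parents, it equals $(\gamma_2\pi_{u_1}+\gamma_1\pi_{u_2})/(\gamma_1+\gamma_2)$, so all proper rational convex combinations are available.

The *spread* $\Lambda$ of a state is the difference between its largest and smallest terminal potential.

**Lemma 5.1.** *Consider a connected circuit with $N$ gates and a rational $\zeta>0$. Multiply the resistances of the $j$-th gate by $\Omega^j$. If $\Omega$ exceeds a threshold computable in polynomial time, then every state of the resulting network is within $\zeta\Lambda$ of the ideal potentials.*

*Proof.* We may assume that $\Lambda=1$ and that all potentials lie in $[0,1]$. Let $\gamma_{\min}$ be the least original resistance. Flow conservation at the $j$-th gate $v$, multiplied by $\Omega^{j/r}$, gives
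$$\Big|\sum_i\varphi\big((\pi_v-\pi_{u_i})/\gamma_i\big)\Big|\le3N\,\varphi\big(1/(\Omega\gamma_{\min})\big).$$
Let $z$ solve (3) for the actual parent potentials. When $\pi_v$ is replaced by $z$, all summands move in the same direction. So each of them moves by at most the right-hand side. Hölder continuity of $\psi$ yields $|\pi_v-z|\le\zeta/N$ once $\log\Omega$ exceeds a polynomial bound. Since gates are 1-Lipschitz, these errors add up to at most $\zeta$. □

We need only one nonlinear gate. Let $\mu(y)$ be the solution of (3) for parent potentials $(-1,1,y)$ and resistances $(1,1,2)$. The function $\mu$ is odd and is the inverse of $z\mapsto z+2\chi(z)$, where
$$\chi(z)=\psi\big(\varphi(z+1)+\varphi(z-1)\big).$$
In particular, $\mu(5)=1$. For $z>1$, differentiation gives
$$\chi'(z)>\frac{\chi(z)}{z+1}>1,\qquad\chi''(z)=4\,(1/r-1)\,\chi(z)^{1-2/r}(z^2-1)^{1/r-2}\ne0 .$$
Therefore,
$$\mu\text{ is analytic on }(5,\infty),\qquad0<\mu'(6)<\tfrac13,\qquad\mu''(6)\ne0.\tag{4}$$
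This is the only place where $r\neq1$ is used.

### 5.2. Computing in the Plane

A *ring* is a cyclic sequence of nodes on the boundary of a closed disc that is otherwise disjoint from the drawing built so far. The following steps can be carried out inside the disc and produce rings again:

- Insert a gate between two consecutive nodes, which are its parents.
- Replace the middle one of three consecutive nodes by a gate with these three parents.
- Drop a node from the sequence.
- Cut the disc in two along a curve joining two of the nodes.

By repeating the first step, we can insert several convex combinations of two consecutive nodes in their natural order. A *probe* is a midpoint gate that is inserted and dropped at once. Its *reading* is the absolute potential difference of its parents.

A ring of four nodes *carries* $y$ with *gain* $s$ and *span* $\lambda\ne0$ if its ideal potentials are
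$$c\mathbb 1+\lambda\,(1,\ sy,\ -1,\ sy)$$
for some $c$. The gain is a nonzero rational constant, while $y$, $\lambda$, and $c$ depend on the terminal potentials.

**Lemma 5.2.** *Suppose that a ring carries $y$ with gain $s$ and span $\lambda$. Each of the following can be obtained with a constant number of gates, whose resistances are computable in polynomial time from $s$ and the stated constants.*

1. *For rational $\alpha\neq0$ and $d$, a ring carrying $\alpha y+d$ with span $\lambda$ and a gain $s'$ satisfying $1/|s'|=|\alpha|/|s|+|d|$.*
2. *A probe with reading $|\lambda sy|/3$, and a ring carrying $y$ with gain $s/3$ and span $\lambda/2$.*
3. *For $|s|\le1$ and rational $\kappa\in(0,\frac13)$, a ring carrying $\mu(y)-\kappa y$ with gain $-\frac{s}{3(1-\kappa)}$ and span $\frac{3+|s|}{6(1+|s|)}\lambda$.*
4. *Two rings that, whenever $|sy|\le1$, carry $y/(1\mp sy/3)$ with gains $\pm4s/15$ and spans $\pm\frac34(1\mp sy/3)\lambda$.*

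*Proof.* We identify nodes with their ideal potentials. Since gates commute with shifting and scaling, we may assume that the ring is $(v_1,v_2,v_3,v_4)=(1,g,-1,g)$ with $g=sy$.

*Part 1.* The ring already carries $\alpha y$ with gain $s/\alpha$, so let $\alpha=1$. If $sd>0$, replace $v_i$ by $(v_i+|sd|\,v_1)/(1+|sd|)$ for $i=2,4$. If $sd<0$, use $v_3$ instead of $v_1$. Both new nodes have potential $s(y+d)/(1+|sd|)$.

*Part 2.* Replace $v_2$ and $v_4$ by $u_2=(v_1+v_2)/2$ and $u_4=(v_3+v_4)/2$. Then replace $v_1$ and $v_3$ by $u_1=(2v_1+u_4)/3$ and $u_3=(2v_3+u_2)/3$. With $f=-g/3$, we get
$$(u_1,u_2,u_3,u_4)=\tfrac g3\,\mathbb 1+\tfrac12\,(1+f,\ 1-f,\ -1+f,\ -1-f).\tag{5}$$
A probe on $u_1,u_2$ reads $|g|/3$. The required ring is $\big(u_1,\ (u_2+u_3)/2,\ u_3,\ (u_4+u_1)/2\big)$.

*Part 3.* Since $\mu$ is odd, we may assume $s>0$. Construct the ring (5) and normalize it to $(1+f,1-f,-1+f,-1-f)$, where $f=-sy/3$. This accounts for a factor $\frac12$ in the span. Let $\sigma=\frac{2s}{3(1+s)}\in(0,\frac13]$, and pass to the ring $(w_1,w_2,w_3,w_1^*,w_2^*,w_3^*)$ given by
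$$\begin{aligned}
w_1&=(1-\sigma)u_1+\sigma u_4=(1-2\sigma)(1+f),& w_1^*&=(1-\sigma)u_3+\sigma u_2=(1-2\sigma)(-1+f),\\
w_2&=(1-\sigma)u_1+\sigma u_2=1+(1-2\sigma)f,& w_2^*&=(1-\sigma)u_3+\sigma u_4=-1+(1-2\sigma)f,\\
w_3&=(1-\tfrac\sigma2)u_2+\tfrac\sigma2u_3=(1-\sigma)(1-f),& w_3^*&=(1-\tfrac\sigma2)u_4+\tfrac\sigma2u_1=(1-\sigma)(-1-f).
\end{aligned}$$
Since $-(2-3\sigma)f=\sigma y$, the triple $(w_1,w_2,w_3)$ is a translate of $\sigma(-1,1,y)$, and $(w_1^*,w_2^*,w_3^*)$ is a translate of $\sigma(1,-1,y)$. Replace $w_2$ and $w_2^*$ by nonlinear gates on these triples. Their potentials are
$$q=w_3+\sigma(\mu(y)-y),\qquad q^*=w_3^*+\sigma(\mu(y)-y).$$

Let $\rho=\frac{3+s}{6(1-\kappa)}\in(0,1)$ and $f'=\frac{s(\mu(y)-\kappa y)}{3(1-\kappa)}$. Using $\frac\sigma{1-\sigma}=\frac{2s}{3+s}$, we obtain
$$\rho q+(1-\rho)w_3=(1-\sigma)(1+f'),\qquad\rho q^*+(1-\rho)w_3^*=(1-\sigma)(-1+f').$$
The convex combination of $w_3$ and $w_1^*$ with weights in the ratio $(1-2\sigma):(1-\sigma)$ is zero. The same holds for $w_3^*$ and $w_1$. These four combinations form the ring $(1-\sigma)(1+f',\,0,\,-1+f',\,0)$, which has the stated gain and span.

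*Part 4.* Insert $u=(v_1+v_2)/2$ and $u'=(v_3+v_4)/2$, and cut the disc into the rings $(v_1,u,u',v_4)$ and $(v_3,u',u,v_2)$. In the first ring, replace $v_4$ by $w=(u'+v_4)/2$, and pass to
$$\Big(v_1,\ \frac{2u+u'}3,\ u',\ \frac{v_1+2w}3\Big)=\Big(1,\ \frac16+\frac g2,\ \frac{g-1}2,\ \frac16+\frac g2\Big).$$
This is a translate of $\frac34(1-g/3)\,(1,g',-1,g')$, where
$$g'=-\frac19+\frac8{27}\cdot\frac g{1-g/3}.$$
Part 1 removes the constant term and leaves the gain $4s/15$. The second ring arises from the first by replacing $g$ with $-g$ and negating all potentials, so the same construction applies to it. □

### 5.3. Encoding Partition

We reduce from the following NP-complete problem.

> Partition
> **Input:** Positive integers $\alpha_1,\dots,\alpha_k$.
> **Problem:** Are there signs $e_i\in\{-1,1\}$ with $\sum_ie_i\alpha_i=0$?

Let $W=\sum_i\alpha_i$, and let $R\ge200$ be an integer to be chosen later. Put
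$$C=3R,\qquad K=16(k+1)C^2W^2,\qquad\delta=(3K)^{-k-1},$$
$$F(y)=\tfrac K2(y^2-1),\qquad d_i=C\alpha_iK^{i-k}.$$

**Lemma 5.3.** *Suppose that each $y\in[-R,R]$ is assigned numbers $y_0,\dots,y_k$ and $z_0,\dots,z_k$ such that $|y_0-y|\le\delta/2$, $|z_0-y|\le\delta/2$, and*
$$\begin{aligned}|y_i-F(y_{i-1})|&\le\delta&&\text{if }|y_{i-1}|\le R,\\ |z_i-F(z_{i-1})-d_i|&\le\delta&&\text{if }|z_{i-1}|\le R.\end{aligned}$$
*Call $y,y_0,\dots,y_k,z_k$ the tested numbers. For a yes-instance, there is a $y$ for which all tested numbers lie in $[-2,2]$. For a no-instance, there is no $y$ for which they all lie in $[-R,R]$.*

*Proof.* Assume that $y,y_0,\dots,y_k\in[-R,R]$. For $i<k$, we have $|F(y_i)|\le R+1$, and hence $|y_i-\operatorname{sgn}y_i|\le C/K$. Define
$$E_i=K^{k-i}(z_i-y_i),\qquad S_0=0,\qquad S_i=\operatorname{sgn}(y_{i-1})\,S_{i-1}+\alpha_i .$$
We show by induction that $|E_i-CS_i|\le(i+1)/(2k+2)$. This holds for $i=0$, since $|E_0|\le1/K$.

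If it holds for $i-1$, then $|E_{i-1}|\le2CW$ and $|z_{i-1}-y_{i-1}|\le2CW/K$. In particular, $|z_{i-1}|\le2$, so
$$\Big|E_i-\frac{y_{i-1}+z_{i-1}}2\,E_{i-1}-C\alpha_i\Big|\le\frac2K .$$
The coefficient of $E_{i-1}$ is within $2CW/K$ of $\operatorname{sgn}y_{i-1}$. The error thus grows by at most $(4C^2W^2+2)/K\le1/(2k+2)$. For $i=k$, we conclude that
$$|z_k-y_k-CS_k|\le\tfrac12 .\tag{6}$$

The integer $S_k$ is a signed sum of all $\alpha_i$. For a no-instance, it is nonzero, and (6) gives $|z_k|>R$.

For a yes-instance, let $e_1,\dots,e_k$ be a solution and $e_0=1$. Put $\hat y_k=0$ and $\hat y_{i-1}=e_{i-1}e_i\sqrt{1+2\hat y_i/K}$. Then $F(\hat y_{i-1})=\hat y_i$, and $\frac12\le|\hat y_i|\le\frac32$ for $i<k$. Choose $y=\hat y_0$. Since $|F'|\le2K$ on $[-2,2]$, induction gives
$$|y_i-\hat y_i|\le(3K)^i\delta\le1/(3K).$$
Hence $\operatorname{sgn}y_{i-1}=e_{i-1}e_i$, and so $e_kS_k=\sum_ie_i\alpha_i=0$. By (6), $|z_k|\le1$. □

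### 5.4. The Reduction

*Proof of Theorem 2.4.* We first build a circuit that computes the numbers of Lemma 5.3, and then turn it into a network.

*One step of the iteration.* For a small rational $\eta>0$, compute rationals $\kappa$, $\kappa_0$, $\kappa_2$ within $\eta^3$ of $\mu'(6)$, $\mu(6)-6\mu'(6)$, and $\mu''(6)/2$, respectively. By (4), we have $\kappa\in(0,\frac13)$, and $\kappa_2$ is bounded away from zero. For $|y|\le R$ and $\eta R\le\frac12$, Taylor's theorem gives
$$\frac{\mu(6+\eta y)-\kappa\,(6+\eta y)-\kappa_0}{\kappa_2\,\eta^2}=y^2+O(\eta R^3).$$
Let $\eta$ be a sufficiently small constant multiple of $\delta/(KR^3)$. Then Parts 1, 3, and 1 of Lemma 5.2, in this order, implement $y\mapsto F(y)+d$ with error at most $\delta$ on $[-R,R]$, for any rational $d$. Part 3 is applicable because the ring carrying $6+\eta y$ has gain less than $1/6$ in absolute value.

*The circuit.* Start with a ring of terminals $(t_1,t_2,t_3,t_4)$ with potentials $p_1,\dots,p_4$. Insert the midpoints of $t_2,t_3$ and of $t_3,t_4$, and drop $t_3$. Attach a probe to the two midpoints. This *symmetry probe* has ideal reading $|p_2-p_4|/2$. Then replace the two midpoints by their midpoint $v$.

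Let $s_0=\delta/R^2$. If $p_4=p_2$, then $v$ has ideal potential $(p_2+p_3)/2$. Define $c$ and $\lambda$ by
$$p_1=c+\lambda,\qquad\tfrac12(p_2+p_3)=c-\lambda.\tag{7}$$
For $p_4=p_2$ and $\lambda\ne0$, the ring $(t_1,t_2,v,t_4)$ carries $y=(p_2-c)/(\lambda s_0)$ with gain $s_0$ and span $\lambda$.

Attach a probe for $y$ by Lemma 5.2(2), and split the ring by Lemma 5.2(4). For $|y|\le R$, the new rings carry $y_0=y/(1-s_0y/9)$ and $z_0=y/(1+s_0y/9)$, which are within $\delta/2$ of $y$. Apply $k$ iteration steps to each ring, with $d=0$ in the first and $d=d_1,\dots,d_k$ in the second. Along the way, attach probes for $y_0,\dots,y_k$ and $z_k$.

The circuit has $O(k)$ gates. The reciprocal absolute gains change only by multiplication and addition of rationals that are fixed in advance and have polynomial size. So the construction takes time polynomial in the size of the Partition instance and in $\log R$.

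If $p_4=p_2$, $\lambda\neq0$, and $|y|\le R$, then the probe of the $j$-th tested number $\xi_j$ has ideal reading
$$\omega_j\,\theta_j\,|\lambda|\,|\xi_j|,\qquad\theta_j\in\{1,\,1\pm s_0y/9\}\subseteq[\tfrac12,2],\tag{8}$$
with a known rational constant $\omega_j>0$. For the probe of $y$, the constant is $s_0/3$. Only linear gates precede this probe, so its ideal reading is $|p_2-c|/3$ whenever $p_4=p_2$. To the symmetry probe we assign the constant $\omega_*=\min_j\omega_j/(30R)$.

*The network.* Apply Lemma 5.1 with $\zeta=\omega_*/2$, so that actual and ideal readings differ by at most $\omega_*\Lambda$. Choose $\Omega$ so large that also $\sum_a\varphi(1/\beta_a)\le\varphi(1/8)$. The absolute flows on all arcs of the circuit then add up to at most $\varphi(\Lambda/8)$.

Add arcs $(t_1,t_2)$ and $(t_1,t_4)$ of resistance $1$ along the boundary of the initial disc. They do not affect the inner potentials, and the network is circular. Let $t_1$ be the source and let $t_2,t_3,t_4$ be the sinks. Every state satisfies
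$$\operatorname{val}(\pi)\le3\varphi(\Lambda).\tag{9}$$

A probe is a path of two arcs of equal resistance $\beta$, so its absolute flow is $\varphi(\text{reading}/(2\beta))$. If its constant is $\omega$, give both arcs rational flow bounds $\pm\bar x$ with
$$\varphi\big(5\omega/(2\beta)\big)\le\bar x\qquad\text{and}\qquad\bar x+\varepsilon\le\varphi\big(6\omega/(2\beta)\big).$$
Such bounds, and a common positive $\varepsilon\le\varphi(1/2)/2$, can be computed in polynomial time. All other arcs get flow bounds $\pm\lceil\varphi(4)\rceil$, and all nodes get potential bounds $\pm3$. The zero state is feasible.

*Yes-instances.* Take $y$ from Lemma 5.3 and set $p_1=1$, $p_2=p_4=s_0y$, and $p_3=-2-s_0y$. Then $c=0$, $\lambda=1$, and $\Lambda\le4$. By (8), every probe with constant $\omega$ has actual reading at most $5\omega$. So all flow and potential bounds hold.

The terminals $t_1$ and $t_3$ have the largest and smallest potential, so their balances have the correct signs. Each of $t_2$ and $t_4$ receives at least $\varphi(1/2)$ directly from $t_1$ and sends at most $\varphi(1/2)$ into the circuit. The state is therefore feasible, and its value is at least $\varphi(1/2)$.

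*No-instances.* We claim that every $\varepsilon$-feasible state has $\Lambda<100/R$. Suppose otherwise, so that $6+\Lambda\le7R\Lambda$. Every probe has actual reading at most $6\omega$. The symmetry probe gives
$$|p_2-p_4|\le2(6+\Lambda)\,\omega_*\le14R\Lambda\omega_* .$$

Consider the ideal potentials for the terminal potentials $(p_1,p_2,p_3,p_2)$. Since gates are 1-Lipschitz, their readings differ from the actual ones by at most $(1+28R)\Lambda\omega_*\le\Lambda\omega_j$. The $j$-th of these ideal readings is thus at most $(6+\Lambda)\omega_j$. For the probe of $y$, this means $|p_2-c|\le(6+\Lambda)s_0$. Together with (7) and $\omega_*\le s_0$, we obtain
$$\Lambda\le3|\lambda|+2|p_2-c|+|p_2-p_4|\le3|\lambda|+28Rs_0\Lambda\le3|\lambda|+\Lambda/4 .$$
Hence $|\lambda|\ge\Lambda/4$, and so $|y|\le4(6+\Lambda)/\Lambda\le R$. Now (8) applies and bounds every tested number in absolute value by
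$$8(6+\Lambda)/\Lambda\le0.48R+8\le R .$$
This contradicts Lemma 5.3 and proves the claim. By (9), every $\varepsilon$-feasible state has value less than $3\varphi(100/R)$.

*The gap.* The values in the two cases differ by a factor of at least $(R/200)^{1/r}/3$. The number of nodes $n=O(k)$ does not depend on $R$. For any fixed exponent $c$, we can therefore choose $R$ with polynomially many bits such that this factor exceeds $2\cdot2^{n^c}$. This proves the inapproximability.

Moreover, a solution of $T$-MaxFlow for a yes-instance has value at least $\varphi(1/2)/2$, and thus spread greater than $100/R$ by (9). For a no-instance, its spread is less than $100/R$. So the output decides Partition, which proves Part 2.

For Part 1, identify $t_2$ and $t_4$ through the outer face. The result is a planar network with one source and two sinks. Its states are exactly the states above with $p_2=p_4$. The state constructed for yes-instances is of this kind, and the argument for no-instances uses only the flow bounds of the probes. Both conclusions therefore carry over. □

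## 6. Conclusions

For passive homogeneous networks of fixed rational order, efficient flow maximization does not require an equivalent network of bounded size. If three terminals share a face, the states have a short piecewise polynomial approximation, and maximum flows can be computed in time polynomial in the input size and the number of requested digits. For $r\neq1$, adding a fourth terminal on that face, or dropping the common face, makes the problem weakly NP-hard.

Some questions remain. Theorem 2.3 allows a violation of $\varepsilon$, and we do not settle the complexity of deciding feasibility exactly. Our proofs use homogeneity throughout, so they say nothing about other potential functions, even for two terminals. Finally, we have not tried to optimize the number of intervals in Theorem 3.5, and its true order of growth would be of interest for computations.
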